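# A Short Proof of the Joint Asymptotics for Estimators of Bivariate Fractal Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Xiao obtained the bias, the mean square error matrix and the joint limit law of the increment-based estimators for the fractal indices of a bivariate stationary Gaussian process.

We deduce all three theorems from one linearization whose error is $O(n^{-1})$ in $L^2$. The error is bounded by Jensen's inequality, with no truncation, concentration inequality or small-ball estimate. The proof also gives the leading constant of the mean square error matrix.

## 1. Introduction

The fractal index of a Gaussian process is commonly estimated by regressing logarithms of quadratic variations on the logarithm of the scale. Istas and Lang [8] and Kent and Wood [9] developed this method on the line, and Chan and Wood [5] adapted it to surfaces. Amblard and Coeurjolly [2] treated multivariate fractional Brownian motion. Zhou and Xiao [15] considered bivariate stationary processes and determined how the cross covariance affects the joint behavior of the two estimators.

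We work with the model of [15]. Let $\mathbf X=(X_1,X_2)^\top$ be a centered stationary Gaussian process on $\mathbb R$, and let $C_{ij}(t)=\mathrm E[X_i(s)X_j(s+t)]$. Suppose that, as $t\to0$,

$$
\begin{aligned}
C_{ii}(t)&=\sigma_i^2-c_{ii}|t|^{\alpha_{ii}}+o(|t|^{\alpha_{ii}}),\qquad i=1,2,\\
C_{12}(t)=C_{21}(t)&=\rho\sigma_1\sigma_2\big(1-c_{12}|t|^{\alpha_{12}}+o(|t|^{\alpha_{12}})\big),
\end{aligned}\tag{1.1}
$$

where $\alpha_{ii}\in(0,2)$, $0<|\rho|<1$, and the $\sigma_i$ and $c_{ij}$ are positive. Put $\bar\alpha_{ij}=(\alpha_{ii}+\alpha_{jj})/2$. Condition (**A1**) consists of (1.1) and $\alpha_{12}\ge\bar\alpha_{12}$. When equality holds, [15] also requires $c_{12}^2\rho^2\sigma_1^2\sigma_2^2<c_{11}c_{22}$, which we do not need.

To treat both cases together, set $d_{ii}=c_{ii}$, and let $d_{12}=d_{21}$ equal $\rho\sigma_1\sigma_2c_{12}$ if $\alpha_{12}=\bar\alpha_{12}$ and $0$ otherwise. Then (**A1**) gives

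$$
C_{ij}(t)-C_{ij}(0)=-d_{ij}|t|^{\bar\alpha_{ij}}+o(|t|^{\bar\alpha_{ij}}),\qquad i,j=1,2.\tag{1.2}
$$

This paper gives a short proof of the main results of [15], Theorems 3.3–3.5. Their principal difficulty is the singularity of the logarithm at zero, which prevents the ordinary delta method from controlling moments. Zhou and Xiao handle it with truncation, the Hanson–Wright inequality and the density of a minimum of chi-square variables. For wavelet estimators, Moulines, Roueff and Taqqu [12, Proposition 13] bound the means and covariances of logarithms of Gaussian quadratic forms; this is the closest counterpart of our key lemma. Wendt, Didier, Combrexelle and Abry [14, Theorem 4.1] expand the covariances of truncated logarithms.

Our argument rests on the observation that

$$
g(x)=\frac{x-1-\ln x}{(x-1)^2}
$$

is convex. A normalized quadratic variation is an average of $\chi_1^2$ variables. Hence the moments of $g$ at this average are at most those of $g$ at a single $\chi_1^2$ variable, whatever the dependence. Comparing an average with one of its terms in this way is classical (see Marshall and Proschan [11]), but we have not seen it applied to this remainder.

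For the quadratic variations themselves we use the standard method of diagonalizing and bounding the largest eigenvalue; see Bégyn [4], Viitasaari [13], Azaïs, Bachoc, Lagnoux and Nguyen [3], and Kubilius [10]. A row-sum bound takes the place of the fourfold trace computation in [15]. The covariance decay estimate and the use of moment generating functions follow [15], where they are credited to Kent and Wood.

Section 2 defines the estimators, Section 3 states the results, and Section 4 applies them to Matérn processes. Section 5 proves the main theorems. The Appendix proves the auxiliary results and explains why the smoothness condition of [15] must hold over the whole sampling interval, as it is used there.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|$ for the operator norm of a matrix. The constant $C_0$ may change from line to line but does not depend on $n$, $h$, $t$ or $x$. Throughout, $n$ is sufficiently large.

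## 2. The increment-based estimators

Fix an integer $m\ge2$ and write $\Delta_uf(x)=f(x-u)-2f(x)+f(x+u)$. For $i=1,2$ and $u=1,\dots,m$, let

$$
Y_{n,i}^u(\ell)=n^{\alpha_{ii}/2}\,\Delta_{u/n}X_i(\ell/n),\qquad
\bar Z_{n,i}^u=\frac1n\sum_{\ell=1}^nY_{n,i}^u(\ell)^2 .
$$

The estimators are

$$
\hat\alpha_{ii}=\sum_{u=1}^mL_{u,i}\ln\bar Z_{n,i}^u ,\tag{2.1}
$$

with fixed real weights satisfying

$$
\sum_{u=1}^mL_{u,i}=0,\qquad\sum_{u=1}^mL_{u,i}\ln u=1.\tag{2.2}
$$

The first identity cancels the unknown factor $n^{\alpha_{ii}}$ in (2.1).

## 3. Joint asymptotic properties

Let $\bar{\mathbf Z}_n=(\bar Z_{n,1}^1,\dots,\bar Z_{n,1}^m,\bar Z_{n,2}^1,\dots,\bar Z_{n,2}^m)^\top$, and let $\mathbf\Phi_n$ be its covariance matrix.

### 3.1. Variance of $\bar{\mathbf Z}_n$ and asymptotic normality

Put $G_{n,ij}(x)=n^{\bar\alpha_{ij}}\big(C_{ij}(x/n)-C_{ij}(0)\big)$ and $G_{0,ij}(x)=-d_{ij}|x|^{\bar\alpha_{ij}}$. By (1.2), $G_{n,ij}\to G_{0,ij}$ pointwise. Therefore, for each integer $h$,

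$$
\sigma_{n,ij}^{uv}(h):=\mathrm E\big[Y_{n,i}^u(\ell)Y_{n,j}^v(\ell+h)\big]
=\Delta_u\Delta_vG_{n,ij}(h)\ \longrightarrow\ \Delta_u\Delta_vG_{0,ij}(h)=:\sigma_{0,ij}^{uv}(h).\tag{3.1}
$$

In particular,

$$
\mu_{n,i}^u:=\mathrm E\bar Z_{n,i}^u=\sigma_{n,ii}^{uu}(0)\ \longrightarrow\ \tau_{u,i}:=c_{ii}(8-2^{\alpha_{ii}+1})u^{\alpha_{ii}}>0.\tag{3.2}
$$

Let $\mathbf\Phi_0$ be the $2m\times2m$ matrix with blocks

$$
\mathbf\Phi_{0,ij}=\Big(2\sum_{h\in\mathbb Z}\sigma_{0,ij}^{uv}(h)^2\Big)_{u,v=1}^m,\qquad i,j=1,2.
$$

If $\alpha_{12}>\bar\alpha_{12}$, then $d_{12}=0$ and the off-diagonal blocks vanish.

Condition (**A2**) of [15] says that (1.1) can be differentiated four times. With $\tilde c_{ii}=c_{ii}$ and $\tilde c_{12}=\rho\sigma_1\sigma_2c_{12}$, it reads, for $i\le j$,

$$
C_{ij}^{(4)}(t)=-\tilde c_{ij}\,\alpha_{ij}(\alpha_{ij}-1)(\alpha_{ij}-2)(\alpha_{ij}-3)|t|^{\alpha_{ij}-4}+o(|t|^{\alpha_{ij}-4}),\qquad t\to0 .
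$$

The proof in [15] applies the resulting bound at $t$ near $h/n$ for lags up to $n-1$. Accordingly, we understand (**A2**) to include that these derivatives exist for $0<|t|<1$ and are bounded there outside each neighborhood of the origin. Appendix B shows that this cannot be omitted. Since $\alpha_{ij}\ge\bar\alpha_{ij}$, the condition implies

$$
|C_{ij}^{(4)}(t)|\le C_0|t|^{\bar\alpha_{ij}-4},\qquad0<|t|<1.\tag{3.3}
$$

**Theorem 3.1.** *Under (**A1**) and (**A2**), the series defining $\mathbf\Phi_0$ converge and $n\mathbf\Phi_n\to\mathbf\Phi_0$.*

**Theorem 3.2.** *Under (**A1**) and (**A2**),*

$$
\sqrt n\,(\bar{\mathbf Z}_n-\mathrm E\bar{\mathbf Z}_n)\xrightarrow{d}\mathcal N_{2m}(\mathbf 0,\mathbf\Phi_0)
\qquad\text{and}\qquad
\|\bar Z_{n,i}^u-\mu_{n,i}^u\|_8=O(n^{-1/2}).
$$

Both theorems are proved in Appendix A.

### 3.2. Asymptotic properties of $(\hat\alpha_{11},\hat\alpha_{22})^\top$

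Condition (**A3**) is (**A1**) with each remainder in (1.1) strengthened to $O(|t|^{\alpha_{ij}+\beta_{ij}})$ for some $\beta_{ij}>0$. It gives $G_{n,ii}(x)=G_{0,ii}(x)+O(n^{-\beta_{ii}})$ for fixed $x$, and so

$$
\mu_{n,i}^u=\tau_{u,i}+O(n^{-\beta_{ii}}).\tag{3.4}
$$

Write $\boldsymbol\alpha=(\alpha_{11},\alpha_{22})^\top$ and $\hat{\boldsymbol\alpha}=(\hat\alpha_{11},\hat\alpha_{22})^\top$. Define the $2\times2$ matrix $\mathbf\Sigma$ by

$$
\Sigma_{ij}=\widetilde{\mathbf L}_i^\top\mathbf\Phi_{0,ij}\widetilde{\mathbf L}_j,\qquad
\widetilde{\mathbf L}_i=(L_{1,i}/\tau_{1,i},\dots,L_{m,i}/\tau_{m,i})^\top .
$$

Note that $\Sigma_{12}=\Sigma_{21}=0$ when $\alpha_{12}>\bar\alpha_{12}$. The main results are numbered as in [15].

**Theorem 3.3 (Bias).** *Under (**A2**) and (**A3**),*

$$
\mathrm E[\hat\alpha_{ii}-\alpha_{ii}]=O(n^{-1})+O(n^{-\beta_{ii}}),\qquad i=1,2.
$$

**Theorem 3.4 (Mean square error matrix).** *Let $\psi(x,y)=\min\{1+x,1+y,x+y\}$. Under (**A2**) and (**A3**), for $i,j=1,2$,*

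$$
\mathrm E\big[(\hat\alpha_{ii}-\alpha_{ii})(\hat\alpha_{jj}-\alpha_{jj})\big]
=\frac{\Sigma_{ij}+o(1)}{n}+O\big(n^{-\psi(\beta_{ii},\beta_{jj})}\big).
$$

*In particular, the first term is always $O(n^{-1})$, and it is $o(n^{-1})$ if $i\ne j$ and $\alpha_{12}>(\alpha_{11}+\alpha_{22})/2$.*

**Theorem 3.5 (Asymptotic distribution).** *Under (**A2**) and (**A3**) with $\beta_{11},\beta_{22}>1/2$,*

$$
\sqrt n\,(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)\xrightarrow{d}\mathcal N_2(\mathbf 0,\mathbf\Sigma).
$$

*The two components of the limit are independent if $\alpha_{12}>(\alpha_{11}+\alpha_{22})/2$.*

**Remark 3.6.** The proofs use (**A1**)–(**A3**) only through (1.2), (3.3) and (3.4).

## 4. An example: nonsmooth bivariate Matérn processes

Consider a valid bivariate Matérn model [7], in which

$$
C_{ij}(t)=C_{ij}(0)\,M(t\,|\,\nu_{ij},a_{ij}),\qquad
M(t\,|\,\nu,a)=\frac{2^{1-\nu}}{\Gamma(\nu)}(a|t|)^\nu K_\nu(a|t|).
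$$

Assume $0<\nu_{11},\nu_{22}<1$ and $\nu_{12}\ge(\nu_{11}+\nu_{22})/2$, and put $\alpha_{ii}=2\nu_{ii}$.

By [1, (9.6.2), (9.6.10), (9.6.11)], $M(t\,|\,\nu,a)=P(t^2)+|t|^{2\nu}R(t^2)$ for entire functions $P$ and $R$, with an extra factor $\ln|t|$ in the second term when $\nu$ is an integer. Moreover, $R(0)<0$ if $\nu<1$. Since $\bar\alpha_{ij}<2$ and $\bar\alpha_{ij}\le2\nu_{ij}$, both (1.2) and (3.3) follow, with $d_{12}=0$ when $\nu_{12}>(\nu_{11}+\nu_{22})/2$. The operator $\Delta_u\Delta_u$ annihilates quadratics, so (3.4) holds with error $O(n^{-2})$. Remark 3.6 now gives the counterpart of [15, Propositions 4.1–4.3].

**Proposition 4.1.** *Let $\boldsymbol\nu=(\nu_{11},\nu_{22})^\top$ and $\hat{\boldsymbol\nu}=\hat{\boldsymbol\alpha}/2$. Then*

$$
\mathrm E[\hat{\boldsymbol\nu}-\boldsymbol\nu]=O(n^{-1}),\qquad
n\,\mathrm E\big[(\hat{\boldsymbol\nu}-\boldsymbol\nu)(\hat{\boldsymbol\nu}-\boldsymbol\nu)^\top\big]\to\tfrac14\mathbf\Sigma,\qquad
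\sqrt n\,(\hat{\boldsymbol\nu}-\boldsymbol\nu)\xrightarrow{d}\mathcal N_2\big(\mathbf 0,\tfrac14\mathbf\Sigma\big).
$$

*The matrix $\mathbf\Sigma$ is diagonal if $\nu_{12}>(\nu_{11}+\nu_{22})/2$.*

## 5. Proof of the main results

The following lemma, proved at the end of this section, controls the logarithm.

**Lemma 5.1.** *There is an absolute constant $K$ with the following property. If $U_1,\dots,U_n$ are standard normal variables with any joint distribution and $Q=n^{-1}\sum_{\ell=1}^nU_\ell^2$, then*

$$
\|\ln Q-(Q-1)\|_2\le K\,\|Q-1\|_8^2 .
$$

*Proof of Theorems 3.3–3.5.* Put $Q_i^u=\bar Z_{n,i}^u/\mu_{n,i}^u$. By (2.2), $\sum_uL_{u,i}\ln\tau_{u,i}=\alpha_{ii}$. Hence

$$
\hat\alpha_{ii}-\alpha_{ii}=b_i+H_i+r_i,\tag{5.1}
$$

where, suppressing $n$,

$$
b_i=\sum_uL_{u,i}\ln\frac{\mu_{n,i}^u}{\tau_{u,i}},\qquad
H_i=\sum_uL_{u,i}(Q_i^u-1),\qquad
r_i=\sum_uL_{u,i}\big(\ln Q_i^u-(Q_i^u-1)\big).
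$$

The three terms behave as follows.

- The term $b_i$ is deterministic, and $b_i=O(n^{-\beta_{ii}})$ by (3.4).
- The vector $\mathbf H=(H_1,H_2)^\top$ is linear in $\bar{\mathbf Z}_n-\mathrm E\bar{\mathbf Z}_n$, with coefficients $L_{u,i}/\mu_{n,i}^u\to L_{u,i}/\tau_{u,i}$. Thus $\mathrm E\mathbf H=\mathbf 0$, and Theorems 3.1 and 3.2 give $n\mathrm E[\mathbf H\mathbf H^\top]\to\mathbf\Sigma$ and $\sqrt n\,\mathbf H\xrightarrow{d}\mathcal N_2(\mathbf 0,\mathbf\Sigma)$.
- Lemma 5.1 applies to $Q_i^u$ with $U_\ell=Y_{n,i}^u(\ell)/(\mu_{n,i}^u)^{1/2}$. By Theorem 3.2, $\|Q_i^u-1\|_8=O(n^{-1/2})$, so $\|r_i\|_2=O(n^{-1})$.

The expectation of (5.1) is $b_i+\mathrm Er_i=O(n^{-\beta_{ii}})+O(n^{-1})$, which is Theorem 3.3.

Multiplying two copies of (5.1) and using the Cauchy–Schwarz inequality, we get

$$
\mathrm E\big[(\hat\alpha_{ii}-\alpha_{ii})(\hat\alpha_{jj}-\alpha_{jj})\big]
=\mathrm E[H_iH_j]+O(n^{-3/2})+\big(b_i\,\mathrm Er_j+b_j\,\mathrm Er_i+b_ib_j\big).
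$$

The last bracket is $O(n^{-\psi(\beta_{ii},\beta_{jj})})$, which gives Theorem 3.4.

Finally, if $\beta_{ii}>1/2$, then $\sqrt n\,(b_i+r_i)\to0$ in $L^2$. Theorem 3.5 follows by Slutsky's theorem. ∎

*Proof of Lemma 5.1.* For $x>0$ we have $\ln x=\int_0^1\frac{x-1}{1-t+tx}\,dt$, and therefore

$$
x-1-\ln x=(x-1)^2g(x),\qquad g(x)=\int_0^1\frac{t\,dt}{1-t+tx}.
$$

The integral shows that $g$ is positive, decreasing and convex. The first identity shows that $g(x)\sim|\ln x|$ as $x\downarrow0$. Hence $K:=\|g(U_1^2)\|_4$ is finite.

By convexity, $0<g(Q)\le n^{-1}\sum_\ell g(U_\ell^2)$ almost surely, so $\|g(Q)\|_4\le K$. The Cauchy–Schwarz inequality now yields

$$
\|(Q-1)^2g(Q)\|_2\le\|Q-1\|_8^2\,\|g(Q)\|_4\le K\|Q-1\|_8^2 .\qquad∎
$$

## 6. Appendix

### A. Proof of Theorems 3.1 and 3.2

We first bound the covariances (3.1), omitting the indices $i,j,u,v$. By the Cauchy–Schwarz inequality and (3.2), $|\sigma_n(h)|\le C_0$ for every $h$.

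Since $\bar\alpha_{ij}<2$, (3.3) gives $|G_n^{(4)}(x)|\le C_0x^{-2}$ for $1\le|x|<n$. Applying the Taylor bound $|\Delta_uf(x)|\le u^2\sup_{|y-x|\le u}|f''(y)|$ twice, we obtain

$$
|\sigma_n(h)|\le m^4\sup_{|x-h|\le2m}|G_n^{(4)}(x)|\le C_0h^{-2},\qquad4m\le|h|<n-2m .
$$

Together these bounds give

$$
|\sigma_n(h)|\le
\begin{cases}
C_0(1+h^2)^{-1},&|h|<n-2m,\\
C_0,&n-2m\le|h|<n.
\end{cases}\tag{6.1}
$$

*Proof of Theorem 3.1.* Centered jointly Gaussian variables satisfy $\operatorname{cov}(U^2,V^2)=2(\mathrm E[UV])^2$. Hence

$$
n\operatorname{cov}(\bar Z_{n,i}^u,\bar Z_{n,j}^v)=2\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\sigma_n(h)^2 .
$$

The $4m$ terms with $|h|\ge n-2m$ contribute $O(n^{-1})$. By (3.1), (6.1) and dominated convergence, the rest tends to $2\sum_h\sigma_0(h)^2<\infty$. ∎

*Proof of Theorem 3.2.* Collect the $2mn$ variables $Y_{n,i}^u(\ell)$ in a vector $\mathbf W$ with covariance matrix $\mathbf V$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so (6.1) gives $\|\mathbf V\|\le C_0$.

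Fix $\boldsymbol\gamma\in\mathbb R^{2m}$ and let $S_n=\sqrt n\,\boldsymbol\gamma^\top(\bar{\mathbf Z}_n-\mathrm E\bar{\mathbf Z}_n)$. We have $\sqrt n\,\boldsymbol\gamma^\top\bar{\mathbf Z}_n=n^{-1/2}\mathbf W^\top\mathbf\Gamma\mathbf W$, where $\mathbf\Gamma$ is diagonal and repeats each coordinate of $\boldsymbol\gamma$ exactly $n$ times. Let $\lambda_k$ be the eigenvalues of $n^{-1/2}\mathbf V^{1/2}\mathbf\Gamma\mathbf V^{1/2}$. Then, with independent standard normal variables $\xi_k$,

$$
S_n\overset{d}{=}\sum_{k=1}^{2mn}\lambda_k(\xi_k^2-1),\qquad
\max_k|\lambda_k|\le n^{-1/2}\|\mathbf V\|\,\|\mathbf\Gamma\|=O(n^{-1/2}).
$$

For $|\lambda|\le1/4$,

$$
\ln\mathrm Ee^{\lambda(\xi_1^2-1)}=-\lambda-\tfrac12\ln(1-2\lambda)=\lambda^2+O(|\lambda|^3).
$$

Also $2\sum_k\lambda_k^2=\operatorname{Var}S_n=n\boldsymbol\gamma^\top\mathbf\Phi_n\boldsymbol\gamma$. By Theorem 3.1, for each real $\theta$,

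$$
\ln\mathrm Ee^{\theta S_n}=\theta^2\sum_k\lambda_k^2+O(n^{-1/2})\ \longrightarrow\ \tfrac12\theta^2\,\boldsymbol\gamma^\top\mathbf\Phi_0\boldsymbol\gamma .\tag{6.2}
$$

Convergence of moment generating functions on a neighborhood of zero implies convergence in distribution [6]. The Cramér–Wold device then gives the first assertion. For the second, take $\boldsymbol\gamma$ to be a coordinate vector, and combine (6.2) at $\theta=\pm1$ with $x^8\le8!\,(e^x+e^{-x})$. ∎

### B. Remark on Condition (A2)

This remark is not needed for the proofs above. Suppose that (**A2**) is imposed only near the origin, so that (3.3) is known only for $0<|t|<\varepsilon$, with $\varepsilon<1$.

*The bias bound survives, and so does Theorem 3.4 with its first term replaced by $O(n^{-1})$.* Split $\{1,\dots,n\}$ into a bounded number of blocks of at most $\varepsilon n$ consecutive integers. Estimate (6.1) holds with $\varepsilon n$ in place of $n$ in the ranges of $h$. Thus the covariance matrix of $(Y_{n,i}^u(\ell))_{\ell\in B}$ has bounded norm for each block $B$. The expansion in (6.2) then shows that

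$$
n^{-1/2}\sum_{\ell\in B}\big(Y_{n,i}^u(\ell)^2-\mu_{n,i}^u\big)
$$

is bounded in $L^8$. Summing over the blocks gives $\|Q_i^u-1\|_8=O(n^{-1/2})$. Hence $\|H_i\|_2=O(n^{-1/2})$ and $\|r_i\|_2=O(n^{-1})$, and both bounds follow from (5.1).

*The $o(n^{-1})$ assertion and Theorem 3.5 become false.* Let $A$ be a centered stationary Gaussian process with the $1$-periodic covariance

$$
p(t)=\frac6{\pi^2}\sum_{k\ge1}\frac{\cos2\pi kt}{k^2},
$$

which equals $1-6|t|+6t^2$ for $|t|\le1$. Take $\mathbf X(t)=(A(t),A(t+\tfrac12))^\top$. Then $C_{11}=C_{22}=p$, and $C_{12}(t)=C_{21}(t)=-\tfrac12(1-12t^2)$ for $|t|\le\tfrac12$. So (**A3**) and the local form of (**A2**) hold, with $\alpha_{ii}=\beta_{ii}=1$ and $\alpha_{12}=2>\bar\alpha_{12}$.

Let $m=2$, so that (2.2) determines the weights. For even $n$, the increments of $X_2$ are a cyclic shift of those of $X_1$. Hence $\hat\alpha_{11}=\hat\alpha_{22}$ almost surely.

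The law of $\hat\alpha_{11}$ depends only on $p$. Applying Theorems 3.4 and 3.5 to the model $C_{11}=C_{22}=p$, $C_{12}=p/2$, which does satisfy (3.3), we find

$$
n\mathrm E(\hat\alpha_{11}-1)^2\to\Sigma_{11},\qquad
\sqrt n\,(\hat\alpha_{11}-1)\xrightarrow{d}\mathcal N(0,\Sigma_{11}).
$$

The even sequences $\sigma_{0,11}^{11}$, $\sigma_{0,11}^{12}$ and $\sigma_{0,11}^{22}$ vanish for $|h|>3$. At $h=0,1,2,3$ they equal $12$ times $(2,-1,0,0)$, $(2,0,-1,0)$ and $(4,1,-2,-1)$, respectively. Therefore

$$
\Sigma_{11}=\frac2{(\ln2)^2}\Big(\frac64-2\cdot\frac68+\frac{28}{16}\Big)=\frac7{2(\ln2)^2}>0 .
$$

Along even $n$, the off-diagonal mean square error thus has exact order $n^{-1}$, and the two estimators are not asymptotically independent.

## References

[1] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. Dover, New York, 1972.

[2] P.-O. Amblard and J.-F. Coeurjolly. Identification of the multivariate fractional Brownian motion. *IEEE Trans. Signal Process.* 59:5152–5168, 2011.

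[3] J.-M. Azaïs, F. Bachoc, A. Lagnoux and T. M. N. Nguyen. Semi-parametric estimation of the variogram scale parameter of a Gaussian process with stationary increments. arXiv:1806.03135.

[4] A. Bégyn. Asymptotic expansion and central limit theorem for quadratic variations of Gaussian processes. *Bernoulli* 13:712–753, 2007.

[5] G. Chan and A. T. A. Wood. Increment-based estimators of fractal dimension for two-dimensional surface data. *Statist. Sinica* 10:343–376, 2000.

[6] J. H. Curtiss. A note on the theory of moment generating functions. *Ann. Math. Statist.* 13:430–433, 1942.

[7] T. Gneiting, W. Kleiber and M. Schlather. Matérn cross-covariance functions for multivariate random fields. *J. Amer. Statist. Assoc.* 105:1167–1177, 2010.

[8] J. Istas and G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33:407–436, 1997.

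[9] J. T. Kent and A. T. A. Wood. Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. *J. Roy. Statist. Soc. Ser. B* 59:679–699, 1997.

[10] K. Kubilius. CLT for quadratic variation of Gaussian processes and its application to the estimation of the Orey index. arXiv:2002.01204.

[11] A. W. Marshall and F. Proschan. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* 12:87–90, 1965.

[12] E. Moulines, F. Roueff and M. S. Taqqu. On the spectral density of the wavelet coefficients of long memory time series with application to the log-regression estimation of the memory parameter. *J. Time Ser. Anal.* 28:155–187, 2007. Numbering follows arXiv:math/0512635.

[13] L. Viitasaari. Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences. arXiv:1502.01370.

[14] H. Wendt, G. Didier, S. Combrexelle and P. Abry. Multivariate Hadamard self-similarity: testing fractal connectivity. arXiv:1701.04366.

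[15] Y. Zhou and Y. Xiao. Joint asymptotics for estimating the fractal indices of bivariate Gaussian processes. arXiv:1609.03470.
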